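# Lower Bounds for Adaptive Local Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mestre obtained a $(1+\phi)$-approximation for unit-length data migration by optimizing each model of a local-ratio decomposition. We ask how much further the choice of models can take the method. Call a deterministic rule for choosing nonnegative models *oblivious* if it learns about the input weights only by seeing which residual weights are zero. We prove that no oblivious rule certifies a ratio below 2, even with arbitrary models, unlimited running time, and an optimal scheduling stage. The constant is asymptotically exact on simple graphs whose weighted degree sum is small compared with the optimum, although LP rounding is nearly optimal there. If Mestre's labeling stage is kept and each model depends only on the local degree sequence, the bound rises to $(5+\sqrt{17})/4\approx2.28$. For the generalization to group completion times, no oblivious rule certifies a ratio below $(e+1)/(e-1)\approx2.16$, even asymptotically, whereas LP rounding is known to approach 2.

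**Key words.** local-ratio technique, primal-dual schema, lower bounds, data migration, scheduling problems

**AMS subject classifications.** 68W25, 68Q17, 90B35, 90C27

## 1. Introduction

A local-ratio algorithm [2, 3] writes its input weights as a positive combination $w=\sum_i\epsilon_i\hat w_i$ of *models* and finds one solution that is good for all of them. Its analysis compares the cost of that solution with
$$\sum_i\epsilon_i\,\mathrm{OPT}(\hat w_i)\le \mathrm{OPT}(w).$$
We call the left-hand side the *certificate* of the decomposition. In primal-dual terms [5], it is the value of the dual solution when every inequality used is given its best valid right-hand side.

Mestre [11] showed that it pays to optimize the models. He studied *data migration*, in which the edges of a transfer graph are assigned to unit time slots, adjacent edges get different slots, and the weighted sum of vertex finishing times is minimized. His algorithm, ALR, repeatedly picks a vertex with the most unlabeled neighbors and solves a linear program (LP) to find a model on those neighbors. This improved the ratio from 3 to $1+\phi\approx2.618$, where $\phi$ is the golden ratio.

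That analysis is tight for ALR, but it leaves two routes open. One could replace the greedy scheduling stage, or one could use models that spread over the whole graph. We bound what can be gained along either route, and along both together.

### 1.1. Our results

We consider *oblivious* rules, which choose each nonnegative model deterministically from the graph and from the history of which residual weights have reached zero. ALR and its primal-dual predecessor [8] are of this kind. Some restriction on access to the weights is necessary, since otherwise $w$ itself could serve as the only model. We place no limit on computation and make no complexity assumption.

Our main result (Theorem 3.1) gives, for every $\alpha<2$, one simple bipartite graph on which every oblivious rule has an input whose certificate is below $\mathrm{OPT}/\alpha$. No schedule is then $\alpha$-approximate for all the models. If the schedule depends on the weights only through the history of zeros, as in ALR, the true approximation ratio also exceeds $\alpha$.

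The bound survives an additive allowance of any constant times the weighted degree sum, and in this form the constant 2 is exact. With such an allowance on simple graphs, ALR's own scheduling stage achieves $1+\eta$ for any $\eta>0$ when its labels are drawn from an LP (Proposition 3.6). The factor 2 is therefore lost in the decomposition itself.

Next we keep ALR's labeling stage and let the model be any function of the degree sequence of the chosen neighborhood. Here no scheduling stage can bring the local ratio below $(5+\sqrt{17})/4\approx 2.28$ (Theorem 4.1).

Finally, when weights are attached to groups of edges, we raise the bound for all oblivious rules to $(e+1)/(e-1)$, even with an additive allowance of any constant times the total weight (Theorem 5.1). This separates oblivious local ratio from LP rounding in the asymptotic worst case.

### 1.2. Related work

Kim [9] proved that data migration is NP-hard and gave an LP-based 3-approximation, whose analysis Gandhi et al. [7] showed to be tight. Gandhi and Mestre [8] matched the ratio with a primal-dual algorithm. The tight examples in [7, 11] concern particular algorithms with a greedy scheduling stage.

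Rohwedder and Schnaars [12, 13] used iterated LP rounding to obtain cost $(2+\epsilon)\mathrm{OPT}$ plus $O(1/\epsilon)$ times the total weight, for arbitrary groups of edges. Combining this with ALR, they reached 2.617 for data migration [13].

The closest work in spirit is that of Borodin, Cashman, and Magen [6]. They proved unconditional lower bounds for set cover, Steiner tree, and interval scheduling in the *stack model*, a different abstraction of local ratio. We know of no earlier bound of this kind for data migration.

For concurrent open shop, where the operations of a job may run simultaneously, there is a primal-dual 2-approximation [10], and a ratio of $2-\epsilon$ is NP-hard to achieve [14]. Computational hardness does not explain Theorem 3.1, because its instances are easy to approximate.

Our adversary descends into a lightly loaded part of the instance, an idea familiar from online load balancing [1]. Lemma 4.2 is the two-line construction of [11, Lemma 4.4] with different slopes. Proposition 3.6 uses independent rounding of a time-indexed LP in the manner of Schulz and Skutella [15].

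## 2. Algorithmic framework

Let $G=(V,E)$ be a simple graph without isolated vertices, and let $d_u$ be the degree of $u$. A schedule $S$ is a proper edge coloring by positive integers, called slots. The finishing time $C_u(S)$ is the largest slot used at $u$.

For weights $w\ge0$ and a vector $y$, write $w(y)=\sum_u w_uy_u$. Thus $w(d)$ is the weighted degree sum. The cost of $S$ is $w(S)=w(C(S))$, and $\mathrm{OPT}(w)$ is the least cost.

The finite set $\mathcal S$ of schedules that use only slots $1,\dots,|E|$ contains an optimum for every $w$. Hence $\mathrm{OPT}$ is continuous, positively homogeneous, and superadditive.

**Definition 2.1.** An *oblivious rule* maps $G$ and a chain of vertex sets $U_1\supsetneq\dots\supsetneq U_i\neq\emptyset$ to a nonzero model $\hat w_i\ge0$ supported in $U_i$.

To run the rule on $w$, start with residual weights $w$. In step $i$, let $U_i$ be the support of the residual weights, and subtract the largest multiple $\epsilon_i\hat w_i$ that keeps them nonnegative. Stop when they all vanish. The sequence $U_1,U_2,\dots$ is the *trace* of the run, and
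$$\mathrm{cert}(w)=\sum_i\epsilon_i\,\mathrm{OPT}(\hat w_i).$$

Let us recall ALR [11]. Its *labeling stage* repeats the following until every vertex is labeled.

1. Choose $u$ maximizing $\Delta=|\mathrm{UN}(u)|$, where $\mathrm{UN}(u)$ is the set of unlabeled neighbors of $u$.
2. Choose a model supported in $\mathrm{UN}(u)$, as a function of the degrees of these vertices.
3. Subtract the largest feasible multiple of the model.
4. Give label $\ell_v=\Delta$ to each $v\in\mathrm{UN}(u)$ whose residual weight is zero.

Its *scheduling stage* sorts the edges $uv$ lexicographically by $(\min\{\ell_u,\ell_v\},\max\{\ell_u,\ell_v\})$ and puts each into the earliest available slot.

Fix the tie-breaking and disregard iterations that subtract nothing. The labeling stage is then an oblivious rule. Moreover, ALR is *trace-driven*: its schedule depends only on $G$ and the trace.

The first lemma lets us build a trace first and supply the weights afterward.

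**Lemma 2.2.** *Let $U_1\supsetneq\dots\supsetneq U_r\supsetneq U_{r+1}=\emptyset$, and let $\hat w_i$ be the rule's response to $U_1,\dots,U_i$. Suppose that $U_i\setminus U_{i+1}\subseteq\operatorname{supp}\hat w_i$ for all $i$. Then for any positive $\epsilon_1,\dots,\epsilon_r$, the run on $\sum_i\epsilon_i\hat w_i$ has trace $U_1,\dots,U_r$ and step lengths $\epsilon_1,\dots,\epsilon_r$.*

*Proof.* The support of $\sum_{h\ge i}\epsilon_h\hat w_h$ is contained in $U_i$. It equals $U_i$, because every vertex of $U_i$ lies in some $U_h\setminus U_{h+1}$ with $h\ge i$.

Suppose this sum is the residual before step $i$. The rule then chooses $\hat w_i$. Subtracting $\epsilon_i\hat w_i$ leaves a nonnegative vector that vanishes on $U_i\setminus U_{i+1}$, so no longer step is feasible. The claim follows by induction. ∎

Every trace of a run satisfies the hypothesis of Lemma 2.2. Consequently, a weak certificate limits actual performance as well as the analysis.

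**Lemma 2.3.** *Suppose that $\mathrm{OPT}(w)>\alpha\,\mathrm{cert}(w)+K\,w(d)$. Then for every schedule $S$, some model of the run satisfies*
$$\hat w_i(S)>\alpha\,\mathrm{OPT}(\hat w_i)+K\,\hat w_i(d).$$
*Furthermore, every trace-driven algorithm using the rule has an input $w'$ on which its cost exceeds $\alpha\,\mathrm{OPT}(w')+K\,w'(d)$.*

*Proof.* If the displayed inequality failed for every $i$, summing with coefficients $\epsilon_i$ would contradict the hypothesis.

Now let $S$ be the algorithm's output on $w$, and let $\hat w_i$ satisfy the inequality. Put $w'=\hat w_i+\delta\sum_{h\ne i}\hat w_h$ with $\delta>0$. By Lemma 2.2, the output on $w'$ is still $S$. For small $\delta$, the strict inequality holds for $w'$ by continuity. ∎

## 3. A lower bound for arbitrary models

**Theorem 3.1.** *For every $1\le\alpha<2$ and $K\ge0$ there is a simple bipartite graph on which every oblivious rule has a positive input $w$ with*
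$$\mathrm{OPT}(w)>\alpha\,\mathrm{cert}(w)+K\,w(d).$$

The graph consists of clients, arranged in classes at the leaves of a tree, and servers. The clients in any subtree can be served so that their average finishing time is about half of the largest load they put on a server. An adversary forces the rule to place weight on a nested sequence of subtrees. A ratio below 2 would then require many clients in each of these subtrees to finish early. We will find one server adjacent to too many of them.

**The instance.** Let $\beta=\alpha/2<1$. Choose an integer $m\ge5$ so large that
$$\frac{m^2}{(m+1)(\beta+2/m)}>m+\ln(1+m^4).\tag{3.1}$$
Put $k=m^2$ and define the integers
$$L_j=(m+1)^jm^{k-j}\quad(0\le j\le k),\qquad p_j=L_j-L_{j-1}=\frac{L_j}{m+1}\quad(1\le j\le k).$$

Take a complete $B$-ary tree of height $k$, where $B=m^6(L_k+1)$ and leaves have height 0. A *spine* is a root-to-leaf path $\tau_k,\dots,\tau_0$. A *caterpillar* consists of a spine and, for each $j\in[k]$, a set of $p_j$ chosen leaves. These leaves must lie below $p_j$ distinct children of $\tau_j$, none of which is $\tau_{j-1}$. (A node counts as lying below itself.)

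Let $D$ be the number of caterpillars, and fix an integer
$$N\ge m^6(K+3)(D+1).\tag{3.2}$$
The transfer graph has a *class* of $N$ clients for each leaf and one *server* for each caterpillar. A server is adjacent to all clients in the classes of its chosen leaves. Clients have degree at most $D$, and servers have degree at most $NL_k$.

**Lemma 3.2.** *Let $\tau$ be a node of height $j\ge1$, and order each class below $\tau$ arbitrarily. There is a schedule in which, for every $i$, the $i$th client of each of these classes finishes by time $iL_j+D$.*

*Proof.* Every caterpillar has at most $L_j$ chosen leaves below $\tau$. Indeed, it has $p_1+\dots+p_j$ of them if $\tau$ is on its spine, and at most one otherwise.

Greedily schedule the edges of all first clients of these classes, then those of all second clients, and so on. An edge of an $i$th client is preceded by fewer than $iL_j$ edges at its server and fewer than $D$ at its client. It therefore gets a slot no later than $iL_j+D$. Schedule the remaining edges afterward. ∎

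The next lemma describes the adversary.

**Lemma 3.3.** *For every oblivious rule there are a spine $\tau_k,\dots,\tau_0$, a chain as in Lemma 2.2 with $U_1=V$, and nonnegative combinations $z_1,\dots,z_k$ of the models of that chain, such that for each $j$:*

1. *$z_j$ is supported on the clients below $\tau_j$ and takes values in $[0,1]$;*
2. *the average of $z_j$ over those clients is at least $1/k$.*

*Proof.* We maintain a vector $z$, initially zero, and pass through phases $j=k,k-1,\dots,1$. The current node in phase $j$ is $\tau_j$, starting from the root. Phase $j$ ends as soon as the average of $z$ over the clients below $\tau_j$ reaches $(k-j+1)/k$. We then let $\tau_{j-1}$ be a child with the smallest average.

A vertex is *open* if it is a client below the current node and its $z$-value is less than 1. A vertex that is not open never becomes open. After phase 1, no vertex is open.

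When the rule presents $\hat w_i$, increase $z$ continuously in direction $\hat w_i$ for as long as every vertex of $\operatorname{supp}\hat w_i$ is open. The increase may be zero, and phases may end during it. When it stops, some vertex of the support is not open. Obtain $U_{i+1}$ by removing all such vertices from $U_i$. Continuing until $U_{r+1}=\emptyset$ gives a chain as in Lemma 2.2.

All phases are completed. Otherwise the process would stop during some phase $j$ with every vertex removed, and hence with no open vertex. Every client below $\tau_j$ would then have $z$-value 1, so phase $j$ would already have ended.

Let $z_j$ be the increase of $z$ during phase $j$. Property 1 is immediate. By the choice of $\tau_j$, the average below it is at most $(k-j)/k$ when the phase begins. This gives property 2. ∎

For a nonnegative vector $C$ and a set $X$ of clients, write $C(X)=\sum_{u\in X}C_u$.

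**Definition 3.4.** A subset $X$ of a class is *$j$-early* for $C$ if
$$|X|\ge N/m^3\qquad\text{and}\qquad C(X)\le(\beta+1/m)L_j|X|^2.$$

**Lemma 3.5.** *Suppose that*
$$z_j(C)\le\alpha\,\mathrm{OPT}(z_j)+K\,z_j(d).\tag{3.3}$$
*Then at least an $m^{-6}$ fraction of the classes below $\tau_j$ contain a $j$-early set. In particular, at least $B/m^6$ children of $\tau_j$ have such a class below them.*

*Proof.* Let $\rho$ be the fraction in question and let $L=L_j$. Choose a class $c$ below $\tau_j$ and a threshold $\theta\in[0,1]$ uniformly and independently. Put $X=\{u\in c:z_j(u)>\theta\}$ and $x=|X|$.

For any vector $y$ we have $z_j(y)=B^j\,\mathbb E[y(X)]$. In particular, Lemma 3.3 gives $\mathbb E[x]\ge N/k$, so
$$\mathbb E[x^2]\ge N^2/m^4.$$

Apply Lemma 3.2 with each class sorted by nonincreasing $z_j$. The set $X$ is a prefix of its class, so its finishing times in that schedule sum to at most $Lx^2/2+(L/2+D)x$. Its degrees sum to at most $Dx$. By (3.3), (3.2), and $\alpha<3$,
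$$\mathbb E[C(X)]\le\beta L\,\mathbb E[x^2]+\big(\alpha(L/2+D)+KD\big)N\le\beta L\,\mathbb E[x^2]+LN^2/m^6.\tag{3.4}$$

Let $I$ be 1 if $c$ contains a $j$-early set, and 0 otherwise. We always have
$$C(X)\ge(\beta+1/m)L\,\big(x^2-N^2/m^6-IN^2\big).$$
Indeed, the right-hand side is nonpositive if $I=1$ or $x<N/m^3$. In the remaining case the inequality holds because $X$ is not $j$-early.

Take expectations, compare with (3.4), and use $\beta+1/m\le2$. This yields
$$\frac{N^2}{m^5}\le\frac{\mathbb E[x^2]}m\le\Big(\frac3{m^6}+2\rho\Big)N^2.$$
Since $m\ge5$, we get $\rho\ge m^{-6}$. ∎

*Proof of Theorem 3.1.* Fix a rule and apply Lemma 3.3. Take any probability distribution on $\mathcal S$, and let $C$ be its vector of expected finishing times. We claim that (3.3) fails for some $j$.

Suppose it holds for all $j$. Since $B/m^6\ge p_j+1$, Lemma 3.5 lets us choose $p_j$ classes containing $j$-early sets, below distinct children of $\tau_j$ other than $\tau_{j-1}$. These choices form a caterpillar. Let $v$ be its server, and put $A=NL_0/m^4$.

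In every schedule the edges at $v$ occupy distinct slots. Therefore
$$\sum_{e\ni v}\frac1{S(e)+A}\le\ln\Big(1+\frac{NL_k}A\Big)=\ln\big(1+m^4(1+1/m)^{m^2}\big)\le m+\ln(1+m^4).\tag{3.5}$$
A client finishes no earlier than its edge to $v$. By Jensen's inequality, the sum of $1/(C_u+A)$ over the neighbors $u$ of $v$ obeys the same bound.

On the other hand, a $j$-early set $X$ has $A/|X|\le L_j/m$. The Cauchy–Schwarz inequality gives
$$\sum_{u\in X}\frac1{C_u+A}\ge\frac{|X|^2}{C(X)+A|X|}\ge\frac1{(\beta+2/m)L_j}.$$
The chosen early sets are disjoint, so together they contribute at least
$$\sum_{j=1}^k\frac{p_j}{(\beta+2/m)L_j}=\frac{m^2}{(m+1)(\beta+2/m)}.$$
This contradicts (3.1) and proves the claim.

Consider the finite zero-sum game in which one player picks $j$, the other picks $S\in\mathcal S$, and the first receives
$$z_j(S)-\alpha\,\mathrm{OPT}(z_j)-K\,z_j(d).$$
By the claim, the value of the game is positive. The minimax theorem supplies $\lambda_1,\dots,\lambda_k\ge0$ such that $w^0=\sum_j\lambda_jz_j$ satisfies
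$$\mathrm{OPT}(w^0)>\alpha\sum_j\lambda_j\,\mathrm{OPT}(z_j)+K\,w^0(d).$$
Expand each $z_j$ in terms of the models to get $w^0=\sum_it_i\hat w_i$ with $t_i\ge0$. By superadditivity,
$$\mathrm{OPT}(w^0)>\alpha\sum_it_i\,\mathrm{OPT}(\hat w_i)+K\,w^0(d).$$

This inequality persists when every $t_i$ is increased by a small $\delta>0$. Let $w=\sum_i(t_i+\delta)\hat w_i$. By Lemma 2.2, the support of $w$ is $V$ and the rule produces exactly this decomposition. ∎

We now show that the constant in Theorem 3.1 cannot be raised, and that LP rounding is not subject to it.

**Proposition 3.6.** *The following hold on every simple graph.*

1. *ALR with the indicator of $\mathrm{UN}(u)$ as its model returns a schedule of cost at most $2\,\mathrm{cert}(w)+w(d)$.*
2. *Random labels can be computed in polynomial time so that, for every $\eta>0$, ALR's scheduling stage has expected cost at most $(1+\eta)\mathrm{OPT}(w)+(1+\frac1{4\eta})w(d)$.*

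*Proof.* Part 1 is implicit in [8, 11]. By [11, Lemma 2.1], each vertex $v$ finishes by time $\ell_v+d_v-1$. Since $\Delta$ never increases, each model satisfies $\hat w(S)\le\Delta^2+\hat w(d)$. The edges from $u$ to $\mathrm{UN}(u)$ need distinct slots, so $\mathrm{OPT}(\hat w)\ge\Delta^2/2$. Sum over the models.

For part 2, let $t$ range over $[2|V|]$. These slots suffice for an optimal schedule, since any later edge could be moved earlier. Minimize $\sum_{u,t}w_u\,t\,x_{ut}$ over $x\ge0$ subject to
$$\sum_tx_{ut}=1\quad\forall u,\qquad\qquad\sum_{u:\,uv\in E}\ \sum_{s\le t}x_{us}\le t\quad\forall v,t.$$
This is a relaxation, because at most $t$ neighbors of $v$ can finish by time $t$. Independently for each $u$, set $\ell_u=t$ with probability $x_{ut}$.

Fix $u$ and condition on $\ell_u=t$. For a neighbor $v$ of $u$, let $R_v$ count the other neighbors of $v$ with label at most $t$. At most $R_v$ edges at $v$ precede $uv$ in the sorted order, so $u$ finishes by time $d_u+\max_vR_v$.

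Each $R_v$ is a sum of independent indicators, and its mean and variance are at most $t$. Hence
$$\mathbb E\big[\max_vR_v\big]\le t+\Big(\sum_v\operatorname{Var}R_v\Big)^{1/2}\le t+\sqrt{d_ut}\le(1+\eta)t+\frac{d_u}{4\eta}.$$
Average over $t$ and sum with weights $w_u$. ∎

The inputs of Theorem 3.1 satisfy $w(d)\le\mathrm{OPT}(w)/K$. On the class of all such inputs, as $K\to\infty$, the best ratio certified by an oblivious rule thus tends to 2, while the expected ratio of LP rounding tends to 1.

## 4. A stronger bound for the labeling stage of ALR

A *degree-based variant* of ALR runs the labeling stage of section 2 with an arbitrary fixed map from degree sequences to nonzero nonnegative models. The vertices of $\mathrm{UN}(u)$ are listed by nondecreasing degree, with ties broken by vertex number. The LP used in [11] gives one such map.

**Theorem 4.1.** *For every degree-based variant and every $\alpha<(5+\sqrt{17})/4$, there are a simple bipartite graph and weights $w$ with $\mathrm{OPT}(w)>\alpha\,\mathrm{cert}(w)$.*

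The plan is to make a vertex with label $\Delta$ and degree $d$ finish at about $\Delta+d/2$, on weighted average, in every schedule. We first find a degree sequence on which every model is cheap compared with this amount. Let
$$a=\frac{5-\sqrt{17}}2,\qquad b=1-a,\qquad \delta_i=\lceil bi\rceil+1.$$
Then $1/a=(5+\sqrt{17})/4$ and $b^2-a^2=1-2a=ab/2$. Also $\delta_i\ge2$.

**Lemma 4.2.** *For every $\Delta$ and all $\hat w_1,\dots,\hat w_\Delta\ge0$, some permutation $\sigma$ of $[\Delta]$ satisfies*
$$\sum_i\hat w_i\max\{\delta_i,\sigma(i)\}\le\sum_i\hat w_i\big(a(\Delta+\delta_i/2)+2\big).$$

*Proof.* Draw $x$ uniformly from $(i-1,i)$. Assign $i$ to position $\lceil bx\rceil$ with probability $b$, and to position $\lceil\Delta-ax\rceil$ with probability $a$.

Summed over $i$, the first option places density 1 on $(0,b\Delta)$ before rounding, and the second places density 1 on $(b\Delta,\Delta)$. The assignment probabilities therefore form a doubly stochastic matrix. By Birkhoff's theorem they are the marginals of a random permutation.

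The maximum of $\delta_i$ and the position is at most $bi+2$ under the first option. It is at most $\Delta-ai+2$ under the second, because $bi\le\Delta-ai$. Its expectation is thus at most
$$a\Delta+(b^2-a^2)i+2=a(\Delta+bi/2)+2\le a(\Delta+\delta_i/2)+2.$$
Some permutation does at least as well as the expectation. ∎

*Proof of Theorem 4.1.* Fix an integer $k>3$ and let $q=1+1/k$. For $j\in[k]$, let $\hat w^j$ be the variant's model for the sequence $(\delta_1,\dots,\delta_{j+1})$, scaled to have sum 1.

**The instance.** A *star of scale $j$ and exponent $r$* has a center of weight zero joined to $j+1$ clients, numbered in order. Client $i$ has weight $q^r\hat w^j_i$ and $\delta_i-1$ further edges, called *stubs*. We specify the other ends of the stubs below.

Whenever $\hat w^j_i>0$, let $h_{ji}$ be the integer with
$$q^{h_{ji}}\le\frac{\hat w^j_i}{\delta_i-1}<q^{h_{ji}+1}.$$
The stubs of client $i$ in such a star have *grade* $r+h_{ji}$. Thus a stub of grade $g$ at client $u$ satisfies $w_u/(d_u-1)\ge q^g$. Stubs of zero-weight clients have no grade. Set
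$$W_j=\sum_{i:\,\hat w^j_i>0}(\delta_i-1)q^{h_{ji}}\in(1/q,1],\qquad H=\max|h_{ji}|,\qquad R=2k(H+1).$$

For each $j\in[k]$ and $r\in[R]$, take $Pq^{-r}/W_j$ stars of scale $j$ and exponent $r$. Here $P$ is a positive integer that makes all these rational numbers integral.

If $H<g\le R-H$, the number of stubs of scale $j$ and grade $g$ is
$$\sum_{i:\,\hat w^j_i>0}(\delta_i-1)\frac{Pq^{h_{ji}-g}}{W_j}=Pq^{-g},$$
which does not depend on $j$. For each such $g$, create $Pq^{-g}$ *blockers* of weight zero, and attach to each blocker one stub of grade $g$ from every scale. End each remaining stub at its own leaf of weight zero.

The graph is simple and bipartite. Two clients of the same star have no common neighbor other than the center.

Put $T=PRk(k+1)/2$. Each scale has total weight $PR/W_j\le qPR$, so the total weight $W$ is at most $2T/k$.

**The certificate.** We claim that throughout the labeling stage, the clients of each star are either all labeled, or all unlabeled with their original weights.

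If the chosen vertex $u$ is a client, then $\mathrm{UN}(u)$ contains no client and has weight zero, so no client is affected. Otherwise, some client is unlabeled. Let $j$ be the largest scale of a star with unlabeled clients. Its center has $j+1$ unlabeled neighbors, whereas a blocker or leaf has at most $j$. Hence $u$ is a center. The weights on its clients are proportional to the chosen model, so they vanish together and the clients are all labeled. This proves the claim.

The decomposition therefore consists of the restrictions of $w$ to the individual stars. For one star and any permutation $\sigma$, put the edge from the center to client $i$ in slot $\sigma(i)$, and put the client's stubs in its earliest other slots. Schedule the rest of the graph afterward. Client $i$ then finishes at time $\max\{\delta_i,\sigma(i)\}$.

Applying Lemma 4.2 with $\Delta=j+1$ to every star gives
$$\mathrm{cert}(w)\le a\Big(qT+W+\frac{w(d)}2\Big)+2W\le a\Big(\Big(1+\frac{13}k\Big)T+\frac{w(d)}2\Big).\tag{4.1}$$

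**The optimum.** In any schedule $S$, the $d_u-1$ stubs of a client $u$ occupy distinct slots no later than $C_u(S)$. Hence
$$w_uC_u(S)\ge\frac{w_u}{d_u-1}\sum_{\text{stubs }e\text{ of }u}S(e)+\frac{w_u(d_u-2)}2.$$
Sum over all clients. The slots at a blocker add up to at least $k(k+1)/2$. For each of the $R-2H$ grades that have blockers, the first term therefore receives at least $Pq^{-g}\cdot q^g\cdot k(k+1)/2$. It follows that
$$\mathrm{OPT}(w)\ge\Big(1-\frac1k\Big)T+\frac{w(d)}2-W\ge\Big(1-\frac3k\Big)T+\frac{w(d)}2.\tag{4.2}$$

By (4.1) and (4.2),
$$\frac{\mathrm{OPT}(w)}{\mathrm{cert}(w)}\ge\frac1a\cdot\frac{k-3}{k+13},$$
which exceeds $\alpha$ for large $k$. ∎

## 5. Group completion times

In this section the graph may have parallel edges, and the weights belong to *groups* of edges. A group finishes when its last edge is scheduled. Data migration is the case in which each group consists of the edges at one vertex. *Coflow scheduling* is the case in which the graph is bipartite and the groups partition the edges.

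Definition 2.1 and Lemmas 2.2 and 2.3 apply with groups in place of vertices and with $d\equiv1$.

**Theorem 5.1.** *For every $2\le\alpha<(e+1)/(e-1)$ and $K\ge0$ there is a coflow instance on which every oblivious rule has a positive input $w$ with*
$$\mathrm{OPT}(w)>\alpha\,\mathrm{cert}(w)+K\sum_Jw_J.$$

In contrast, for every $\epsilon>0$ a schedule of cost $(2+\epsilon)\mathrm{OPT}(w)+O(1/\epsilon)\sum_Jw_J$ can be found in polynomial time [13, Theorem 1].

The new idea is to make the edges of many early sets share an endpoint. This spreads their slots apart, which increases the harmonic sum.

*Proof.* Let $\psi(y)=\ln\frac y{y-1}$ for $y>1$. This function is convex and decreasing, and $\psi(e/(e-1))=1$. Put $\beta=\alpha/2$ and
$$y_m=\Big(\beta+\frac1m\Big)\Big(1+\frac1m\Big)+\frac12+\frac2m.$$
As $m$ grows, $y_m$ tends to $\beta+1/2<e/(e-1)$. We can therefore fix $m\ge5$ with
$$\frac{m^2}{m+1}\,\psi(y_m)>m+\ln(1+m^4).\tag{5.1}$$
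Define $k$, $L_j$, and $p_j$ as in section 3, and let $Q=L_1\cdots L_k$.

**The instance.** Let $F$ be a bipartite multigraph with $Q$ servers on one side and *ports* on the other. Every server has $p_j$ edges of *level* $j$, for each $j\in[k]$. The level-$j$ edges are divided among $Qp_j/L_j=Q/(m+1)$ ports of level $j$, each of degree $L_j$.

Take the tree of section 3 with $B=m^{10}(QL_k+1)$. Give each leaf a class of $N$ groups, where $N$ satisfies (3.2) with $D=1$.

A *placement* consists of a spine and an assignment of a leaf to every edge of $F$. The level-$j$ edges must receive leaves below distinct children of $\tau_j$ other than $\tau_{j-1}$. For each placement, make a new copy of $F$. Replace each edge of the copy by $N$ parallel edges, one for each group in the class assigned to it.

Fix a node $\tau$ of height $j\ge1$. In any placement, each vertex of $F$ has at most $L_j$ edges whose leaves lie below $\tau$. Indeed, if $\tau$ is on the spine, only edges of level at most $j$ qualify. Otherwise at most one edge does.

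Thus, for any ordering of the classes below $\tau$, their $i$th groups together form a bipartite multigraph of maximum degree at most $L_j$. By Kőnig's edge-coloring theorem, it can be scheduled in slots $(i-1)L_j+1,\dots,iL_j$. So the conclusion of Lemma 3.2 holds.

The proofs of Lemmas 3.3 and 3.5 use only that conclusion, the tree of classes, (3.2), $m\ge5$, and $\alpha<3$. Both lemmas therefore hold with groups in place of clients.

**An overloaded copy.** Fix a rule and apply Lemma 3.3. Suppose that the expected finishing times $C$ of some distribution on $\mathcal S$ satisfy (3.3) for every $j$.

For each $j$, select one $j$-early set below each of $B/m^6$ children of $\tau_j$. Divide $[N/m^3,N]$ into $m^4$ equal intervals. At least $QL_k+1$ of the selected sets have sizes in a common interval, and those sizes differ by a factor of at most $1+1/m$. Discard the set below $\tau_{j-1}$, if there is one. Enough sets remain to assign a different one to each level-$j$ edge of $F$.

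This defines a placement. In its copy of $F$, *mark* the edges whose groups belong to the assigned early sets. Put $A=NL_0/m^4$ as before.

Consider a port of level $j$ with $n$ marked edges. They come from $L_j$ early sets, so $n\ge L_0N/m^3=mA$ and $n\ge m$. Let $\mu$ be their average slot, and let $x_{\max}$ be the size of the largest of these sets. Then
$$\mathbb E[\mu]\le(\beta+1/m)L_jx_{\max}\le(\beta+1/m)(1+1/m)\,n.$$

The marked edges at the port occupy $n$ distinct integer slots. These slots majorize the arithmetic progression with difference 1 and mean $\mu$. By convexity, the sum of $1/(S(e)+A)$ over these edges is at least
$$\sum_{i=0}^{n-1}\frac1{\mu+A-\frac{n-1}2+i}\ge\psi\Big(\frac{\mu+A+(n+1)/2}n\Big).$$
The argument of $\psi$ has expectation at most $y_m$. By Jensen's inequality, the expected sum is at least $\psi(y_m)$.

There are $Qm^2/(m+1)$ ports. Counting the same edges at the $Q$ servers and using (3.5), we get
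$$\frac{Qm^2}{m+1}\,\psi(y_m)\le Q\big(m+\ln(1+m^4)\big),$$
contrary to (5.1). Thus (3.3) fails for some $j$ under every distribution. The minimax argument in the proof of Theorem 3.1 now yields $w$. ∎

## 6. Concluding remarks

On unrestricted data migration instances, the best ratio that an oblivious rule can certify lies between 2 and $1+\phi$. For degree-based variants of ALR it lies between $(5+\sqrt{17})/4$ and $1+\phi$. We have not closed either gap. By Proposition 3.6, a bound above 2 for all oblivious rules would need instances whose weighted degree sum is a constant fraction of the optimum.

Our theorems do not cover randomized rules analyzed in expectation, models with negative entries [4], or the fractional local-ratio algorithm of [11, section 5], which consults an LP solution for the actual weights. Appendix A gives a weaker bound on the certificate that allows full knowledge of the weights, provided that each model is supported in one neighborhood.

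## Appendix A. Bad example for decompositions that know the weights

**Lemma A.1.** *For every $\alpha<e/(e-1)$ there are a simple bipartite graph and weights $w$ with the following property. If $w=\sum_i\hat w_i$, where each $\hat w_i\ge0$ is supported in the neighborhood of a vertex, then $\mathrm{OPT}(w)>\alpha\sum_i\mathrm{OPT}(\hat w_i)$.*

*Proof.* Take the incidence graph of the points and axis-parallel lines of the box $[1]\times[2]\times\dots\times[n]$. There are $n!/t$ lines in direction $t$, each of degree $t$. Give each such line weight $1/t$, and give the points weight zero. Then $w(d)$ equals the number of lines, which is $n!H_n$ for $H_n=\sum_{t\le n}1/t$.

Every nonzero $\hat w_i$ is supported on the lines through one point. These lines have no other common neighbor. They can all finish at their degrees if the line in direction $t$ uses slot $t$ at that point. Hence $\sum_i\mathrm{OPT}(\hat w_i)=w(d)$.

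In any schedule $S$, counting at the points gives $\sum_e1/S(e)\le n!H_n$. A line of degree $t$ that finishes at time $C$ contributes at least
$$\sum_{s=C-t+1}^C\frac1s\ge\psi\Big(\frac{C+1}t\Big),$$
with $\psi$ as in section 5. By Jensen's inequality, the average of $(C+1)/t$ over all lines is at least $e/(e-1)$. The average of $1/t$ is at most $2/H_n$. Therefore
$$\frac{w(S)}{w(d)}\ge\frac e{e-1}-\frac2{H_n},$$
which exceeds $\alpha$ for large $n$. ∎
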